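\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Binary splits in dynamic discrete choice models]
{Binary splits in dynamic discrete choice models:\\
a short proof of identification and consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiong, Galichon and Shum (2016) showed that choice probabilities identify
the normalized payoffs of a discrete choice model, and that a discretized
mass transport problem estimates these payoffs consistently. We obtain
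uniqueness and consistency from one elementary argument. For each split of
the actions into two groups, optimality is a quantile condition on a scalar
random variable, and any sizeable error in the payoff differences violates
one of these finitely many conditions. The argument needs no transport
theory, no uniform convergence and no extraction of subsequences. It allows
ties between actions, and it also gives a finite-sample bound.
\end{abstract}

\maketitle

\section{Introduction}

Two-step estimators of dynamic discrete choice models, which go back to Hotz
and Miller (1993), begin by converting choice probabilities into
choice-specific value functions. Outside the extreme-value family this
conversion seldom has a closed form. Chiong, Galichon and Shum (CGS, 2016),
building on Galichon and Salani\'e (2022), carry it out by discretizing the
utility shocks and solving an assignment problem. Their ``Mass Transport
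Approach'' (MTA) rests on the following result. When the shock differences
have full support, the choice probabilities determine a unique normalized
payoff vector (their Theorems 1--3), and the solution of the discretized
problem converges to that vector (their Theorem 5).\footnote{Theorem and
section numbers refer to the arXiv version of CGS.}

The purpose of this paper is to give a short, self-contained proof of this
whole result. Split the actions into a group $A$ and its complement. The
share of $A$ must be at least the mass of agents whose best actions all lie
in $A$. Now sort the coordinates of the estimation error. Unless they are
nearly equal, two neighboring ones are separated by a gap. The actions above
the gap then form a group which the estimate overvalues, and which attracts
more agents than its share permits. There are only finitely many groups, so
this observation reduces consistency to finitely many inequalities between
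probabilities of fixed events. Uniqueness is the special case with no
sampling or discretization error.

The ingredients have precedents. Berry, Gandhi and Haile (2013) prove
invertibility of demand by tracking the total share of the goods whose
indices have risen. Locating an optimum by testing steps along indicator
vectors of sets is the idea of the proximity theorem for L-convex functions
of Iwata and Shigeno (2002); see Murota (2003, chap.~7).
Proposition~\ref{prop:gap} below is an analogue of that theorem. The
identification result is also known in greater generality: S{\o}rensen and
Fosgerau (2022) characterize when the inverse of demand is a continuous
function, and Brandt, S{\o}rensen and Fosgerau (2026) when it is locally
Lipschitz. These two characterizations hold the shock distribution fixed,
whereas MTA perturbs it.\footnote{See also Norets and Takahashi (2013) on
existence, and Bonnet, Galichon, Hsieh, O'Hara and Shum (2022) for
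order-theoretic methods in nonadditive models. Uniqueness of general transport
potentials is studied by Staudt, Hundrieser and Munk (2022) and, in
quantitative form, by Ford (2026).} What we add is a proof that handles
uniqueness, sampling error and discretization error in one step.

Section 2 sets out the model, the two propositions behind the proof, and
identification. Section 3 treats consistency and compares the argument with
earlier ones, and Section 4 offers closing remarks. Appendix A records
background facts. All proofs are in Appendix B.

\section{Basic Model}

\subsection{The framework}

The inversion is performed state by state, so we fix a state and omit it from
the notation. An agent picks an action $y\in\Y=\{0,1,\dots,D\}$, where
$D\geq1$, to maximize $w_y+\eps_y$. Here $w\in\R^{\Y}$ is the vector of
choice-specific values, or payoffs, and the shock vector $\eps$ has
distribution $Q$. The social surplus function and its convex conjugate are
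\[
\G(w)=\E_Q\Big[\max_y\,(w_y+\eps_y)\Big],\qquad
\G^*(p)=\sup_{w}\,\{p\cdot w-\G(w)\}.
\]
Like CGS, we consider only shock distributions for which the expectation is
finite. Directly from the definition,
\begin{equation}\label{eq:sandwich}
\min_y h_y\ \leq\ \G(w+h)-\G(w)\ \leq\ \max_y h_y
\qquad\text{for all } w,h\in\R^{\Y}.
\end{equation}
Thus $\G$ is continuous, and adding a constant $K$ to every payoff adds $K$
to $\G$. We write $\osc(h)=\max_y h_y-\min_y h_y$.

We say that $w$ \emph{rationalizes} a probability vector $p$ under $Q$ if $w$
maximizes $v\mapsto p\cdot v-\G(v)$. This is the definition of
$p\in\partial\G(w)$. It is equivalent to $w\in\partial\G^*(p)$, which is the
formulation CGS use; Appendix A verifies the equivalence.

\subsection{Binary splits of the choice set}

A \emph{group} is a nonempty proper subset $A$ of $\Y$. Its indicator vector
is $\one_A$, and its share is $p(A)=\sum_{y\in A}p_y$.

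\begin{definition}[Margin]
The margin of a group $A$ at a utility vector $u\in\R^{\Y}$ is
\[
m_A(u)=\max_{y\in A}u_y-\max_{y\notin A}u_y .
\]
\end{definition}

An agent with a positive margin must choose inside $A$, and an agent with a
negative margin cannot. This suggests the following bounds.\footnote{They are
the elementary half of the inequalities of Artstein (1983), applied to the
random set of optimal actions. See Galichon and Henry (2011) for the use of
such inequalities in econometrics.}

\begin{proposition}[Quantile condition]\label{prop:quantile}
If $w$ rationalizes $p$ under $Q$, then for every group $A$,
\[
Q\{m_A(w+\eps)>0\}\ \leq\ p(A)\ \leq\ Q\{m_A(w+\eps)\geq0\}.
\]
\end{proposition}

\begin{example}[Binary choice]
For $D=1$, the proposition says that $w_1-w_0$ is a $p_1$-quantile of
$\eps_0-\eps_1$. To prove that an estimated quantile is consistent, one only
has to examine the estimated distribution function at two fixed points, one
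on each side of the true quantile.\hfill$\blacksquare$
\end{example}

The next proposition extends this two-point test to any number of actions.

\begin{proposition}[Gap test]\label{prop:gap}
Let $w'$ rationalize $p'$ under $Q'$. If $w\in\R^{\Y}$ and $\delta>0$ satisfy
\begin{equation}\label{eq:test}
Q'\{m_A(w+\eps)>-\delta\}>p'(A)\qquad\text{for every group }A,
\end{equation}
then $\osc(w'-w)<D\delta$.
\end{proposition}

The events in (\ref{eq:test}) do not involve $w'$. Hence we can locate an
estimate $w'$ without first showing that it stays bounded.

\subsection{Identification}

We use the same support condition as CGS. It does not require a density, and
ties between actions may have positive probability.

\begin{assumption}[Full Support]\label{ass:support}
Under $Q$, the vector $(\eps_y-\eps_1)_{y\neq1}$ falls in every nonempty open
subset of $\R^D$ with positive probability.
\end{assumption}

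\begin{theorem}[CGS, Theorems 2 and 3]\label{thm:ident}
Let Assumption~\ref{ass:support} hold, and let $p$ be a probability vector
with positive entries. Then exactly one $w^0\in\partial\G^*(p)$ satisfies
$\G(w^0)=0$. For $K\in\R$, the conditions $w\in\partial\G^*(p)$ and $\G(w)=K$
hold if and only if $w_y=w^0_y+K$ for all $y$.
\end{theorem}

Positivity of $p$ is necessary for $w^0$ to exist, as one sees from
Assumption~\ref{ass:support} and Proposition~\ref{prop:quantile} with
$A=\{y\}$.

\section{Estimation by Mass Transport}

\subsection{The linear program}

Let $p^n$ be an estimate of the choice probabilities, and let $Q^n$ be an
approximation of $Q$, with surplus function $\G_n$. An \emph{MTA estimate} is
any $w^n\in\partial\G_n^*(p^n)$ with $\G_n(w^n)=0$.

When $Q^n$ puts masses $q_s>0$ on points $\eps^1,\dots,\eps^S$, CGS compute
the estimate from the dual assignment problem
\[
\min_{\lambda,z}\ \sum_y p^n_y\lambda_y+\sum_s q_sz_s
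\qquad\text{s.t.}\quad \lambda_y+z_s\geq\eps^s_y\ \text{ for all }y,s.
\]
For given $\lambda$, the best choice of $z$ is
$z_s=\max_y(\eps^s_y-\lambda_y)$, and the objective becomes
$p^n\cdot\lambda+\G_n(-\lambda)$. So $\lambda$ is optimal exactly when
$-\lambda$ rationalizes $p^n$ under $Q^n$. The MTA estimates are therefore
the vectors $w^n_y=-\lambda_y-\sum_sq_sz_s$ obtained from optimal pairs
$(\lambda,z)$.\footnote{Section 4.2 of the arXiv version of CGS prints this
expression with the opposite sign. The sign used here is the one required by
their definition $w^n\in\partial\G_n^*(p^n)$.} There may be many of them.

\subsection{Consistency}

\begin{theorem}[CGS, Theorem 5]\label{thm:consistency}
Let Assumption~\ref{ass:support} hold. Let $p^0$ be a probability vector with
positive entries, and let $w^0$ be the vector associated with it by
Theorem~\ref{thm:ident}. Suppose that, with probability one,

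(i) $p^n\to p^0$;

(ii) $Q^n$ converges weakly to $Q$;

(iii) $\sup_n\E_{Q^n}\|\eps\|^2<\infty$.

\noindent Then, with probability one, MTA estimates exist for all large $n$,
and $w^n\to w^0$ however they are selected.
\end{theorem}

In the second step of the CGS procedure, for given transition probabilities,
the utility flows are a linear function of the vectors $w^0$ at the finitely
many states. They are therefore estimated consistently as well.

The proof gives three further facts at almost no cost. The first shows that
moments matter only for the common level of the payoffs.

\begin{proposition}\label{prop:extra}
Consider the setting of Theorem~\ref{thm:consistency}.

(a) Under (i) and (ii) alone, $w^n_y-w^0_y+\G_n(w^0)\to0$ almost surely for
each $y$. Thus payoff differences are consistently estimated, and
$w^n\to w^0$ if and only if $\G_n(w^0)\to0$.

(b) Assumption~\ref{ass:support} may be replaced by the requirement that
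$w^0$ be the only element of $\partial\G^*(p^0)$ with $\G(w^0)=0$.

(c) Let $Q^n$ and $p^n$ be the empirical distributions of $S$ independent
draws from $Q$ and of $N$ independent draws from $p^0$. For $\delta>0$, put
\[
\eta=\min_A\big[Q\{m_A(w^0+\eps)>-\delta\}-p^0(A)\big].
\]
Then $\eta>0$, and with probability at least
$1-2^{D+1}\big(e^{-S\eta^2/2}+e^{-N\eta^2/2}\big)$, MTA estimates exist and
all satisfy $\osc(w^n-w^0)<D\delta$.
\end{proposition}

\subsection{Comparison: binary splits vs.\ earlier proofs}

CGS first establish uniqueness by a midpoint argument. To prove consistency,
they obtain convergence of optimal values from Kantorovich duality and from
the stability and uniqueness of optimal transport plans (Villani (2009),
Theorems 5.20 and 5.30). They then extract limits of the dual variables, using
the Ascoli and Bolzano--Weierstrass theorems, and identify those limits by
uniqueness.

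The shortest alternative we know treats $w^n$ as the maximizer of a
finite-dimensional concave criterion.\footnote{See Newey and McFadden (1994,
Theorem 2.7) and Hjort and Pollard (1993) for the general method. The
finite-dimensional formulation is standard in semidiscrete transport; see del
Barrio, Gonz\'alez-Sanz and Loubes (2022) and Sadhu, Goldfeld and Kato
(2023).} Written out in full, it has four steps. One proves that the limit
criterion has a unique maximizer up to constants, as in CGS or S{\o}rensen
and Fosgerau (2022). One shows that the criterion converges at every $w$. One
strengthens this to locally uniform convergence. Finally, a compactness
argument passes from the criteria to their maximizers.

Here those four steps are replaced by a single strict inequality,
(\ref{eq:strict}) below, together with the pigeonhole principle and the
portmanteau inequality. The two remaining parts of our proof, existence of a
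maximizer and convergence of the one number $\G_n(w^0)$, are routine. The
other route needs them too.

\section{Conclusion}

Inverting multinomial choice probabilities is stable for the same reason that
quantiles are stable: the error in the payoff differences is controlled by
finitely many binary comparisons between groups of actions. Mass transport
remains a convenient way to compute the CGS estimator, but its consistency
can be established without transport theory.

\appendix

\section{Background results}

\subsection{Probability}

If $Q^n$ converges weakly to $Q$, then $\liminf_nQ^n(U)\geq Q(U)$ for every
open set $U$. This is the portmanteau inequality (Billingsley (1999),
Theorem 2.1), and it is the only result we cite in proving
Theorems~\ref{thm:ident} and~\ref{thm:consistency}.

Proposition~\ref{prop:extra}(c) uses the inequality of Hoeffding (1963): if
$\bar X$ is the mean of $k$ independent Bernoulli variables and $t>0$, then
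each of the events $\{\bar X-\E\bar X\geq t\}$ and
$\{\bar X-\E\bar X\leq-t\}$ has probability at most $e^{-2kt^2}$.

\subsection{Conjugate duality}

The equivalence of $p\in\partial\G(w)$ and $w\in\partial\G^*(p)$ is Theorem 1
of CGS, and a case of Rockafellar (1970, Theorem 23.5). We need it only to
translate notation, and it can be checked directly. By definition,
$w\in\partial\G^*(p)$ means that
\begin{equation}\label{eq:subgrad}
\G^*(q)\geq\G^*(p)+(q-p)\cdot w\qquad\text{for all }q.
\end{equation}
If $p\in\partial\G(w)$, the right side equals $q\cdot w-\G(w)$, so
(\ref{eq:subgrad}) holds. Conversely, assume (\ref{eq:subgrad}), and let $q$
be the distribution of the lowest-numbered optimal action at $w$. That action
is still available at any other payoff vector $v$, so
$\G(v)\geq\G(w)+q\cdot(v-w)$. Hence $\G^*(q)=q\cdot w-\G(w)$. Substituting
in (\ref{eq:subgrad}) gives $\G^*(p)\leq p\cdot w-\G(w)$, that is,
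$p\in\partial\G(w)$.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
Lower the payoffs in $A$ by $t>0$. No agent gains, and an agent with
$m_A(w+\eps)\geq t$ loses exactly $t$. Therefore
\[
t\,Q\{m_A(w+\eps)\geq t\}\ \leq\ \G(w)-\G(w-t\one_A)\ \leq\ t\,p(A),
\]
where the second inequality holds because $w$ rationalizes $p$. Divide by $t$
and let $t\downarrow0$ to get the lower bound on $p(A)$. The upper bound is
the lower bound applied to $\Y\setminus A$, whose margin is $-m_A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Suppose $\osc(w'-w)\geq D\delta$, and sort the $D+1$ coordinates of $w'-w$.
Two consecutive ones differ by at least $\delta$. Let $A$ be the group of
actions above this gap. Then $m_A(w'+\eps)\geq m_A(w+\eps)+\delta$ for every
$\eps$. By Proposition~\ref{prop:quantile},
\[
Q'\{m_A(w+\eps)>-\delta\}\ \leq\ Q'\{m_A(w'+\eps)>0\}\ \leq\ p'(A),
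\]
which contradicts (\ref{eq:test}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
\textbf{Existence.} This part does not use Assumption~\ref{ass:support}. The
function $F(w)=p\cdot w-\G(w)$ is continuous and is unchanged when a constant
is added to all payoffs. So we may restrict it to vectors with
$\max_yw_y=0$. For such a vector, put $r=-\min_yw_y$. Then
$\max_y(w_y+\eps_y)$ is at least $\max_y\eps_y-r$ and at least
$\min_y\eps_y$, whence
\[
F(w)-F(0)\ \leq\ -r\min_yp_y+\E_Q\big[\min\{r,\osc(\eps)\}\big].
\]
By bounded convergence, the expectation is $o(r)$ as $r\to\infty$. So
$F(w)<F(0)$ outside a compact set, and $F$ attains its maximum. Subtracting a
constant from a maximizer gives a maximizer $w^0$ with $\G(w^0)=0$.

\textbf{Uniqueness.} The margin $m_A(w^0+\eps)$ is a continuous function of
the shock differences, and it takes the value $t$ at $\eps=t\one_A-w^0$. By
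Assumption~\ref{ass:support}, it falls in any interval $(-\delta,0)$ with
positive probability. Together with the upper bound in
Proposition~\ref{prop:quantile}, this gives
\begin{equation}\label{eq:strict}
Q\{m_A(w^0+\eps)>-\delta\}>p(A)
\qquad\text{for every group $A$ and every $\delta>0$.}
\end{equation}
By Proposition~\ref{prop:gap}, any maximizer $w$ satisfies
$\osc(w-w^0)<D\delta$ for all $\delta>0$. Hence the maximizers are exactly
the vectors with coordinates $w^0_y+K$, $K\in\R$. By (\ref{eq:sandwich}),
such a vector has surplus $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Fix an outcome at which (i)--(iii) hold; the rest of the argument is
deterministic. For large $n$ the entries of $p^n$ are positive, so MTA
estimates exist by the existence part above. Let $w^n$ be any of them.

\textbf{First step: differences.} Fix $\delta>0$. Each set
$U_A=\{\eps:m_A(w^0+\eps)>-\delta\}$ is open. By (ii), (\ref{eq:strict})
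and (i),
\[
\liminf_nQ^n(U_A)\ \geq\ Q(U_A)\ >\ p^0(A)\ =\ \lim_np^n(A).
\]
There are finitely many groups, so for large $n$ we have $Q^n(U_A)>p^n(A)$
for all of them. Proposition~\ref{prop:gap} then gives
$\osc(w^n-w^0)<D\delta$. Hence $\osc(w^n-w^0)\to0$.

\textbf{Second step: level.} Since $\G_n(w^n)=0$, inequality
(\ref{eq:sandwich}) for $\G_n$ places $-\G_n(w^0)$ between the smallest and
the largest coordinate of $w^n-w^0$. Thus, for each $y$,
\begin{equation}\label{eq:level}
\big|w^n_y-w^0_y+\G_n(w^0)\big|\ \leq\ \osc(w^n-w^0)\ \to\ 0.
\end{equation}
It remains to check that $\G_n(w^0)\to0$, which is the usual truncation
argument. Let $f(\eps)=\max_y(w^0_y+\eps_y)$, and let
$f_R=\max\{-R,\min\{f,R\}\}$ for $R>0$. Then $f_R$ is bounded and continuous,
and $|f-f_R|\leq f^2/R$. By (iii), $C=\sup_n\E_{Q^n}f^2$ is finite. So (ii)
gives
\[
\limsup_n|\G_n(w^0)|\ \leq\ |\E_Qf_R|+C/R .
\]
As $R\to\infty$, the right side tends to $|\E_Qf|=|\G(w^0)|=0$ by dominated
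convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
(a) This is (\ref{eq:level}), which was obtained without (iii).

(b) The proof of Theorem~\ref{thm:consistency} uses full support only through
(\ref{eq:strict}). Suppose that (\ref{eq:strict}) fails at $p=p^0$ for some
$A$ and $\delta$. Raising the payoffs in $A$ by $\delta$ benefits only the
agents in $U_A$, and each by at most $\delta$. Therefore
\[
\G(w^0+\delta\one_A)-\G(w^0)\ \leq\ \delta\,Q(U_A)\ \leq\ \delta\,p^0(A).
\]
So $w^0+\delta\one_A$ also rationalizes $p^0$. Since $\one_A$ is not
constant, normalizing this vector contradicts the uniqueness of $w^0$.

(c) We have $\eta>0$ by (\ref{eq:strict}). By Hoeffding's inequality and a
union bound over the $2^{D+1}-2$ groups, with the stated probability every
group satisfies
\[
Q^n(U_A)\ >\ Q(U_A)-\eta/2\ \geq\ p^0(A)+\eta/2\ >\ p^n(A).
\]
On this event $p^n(A)<1$ for every group, so the entries of $p^n$ are
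positive and MTA estimates exist. Proposition~\ref{prop:gap} applies to each
of them.
\end{proof}

\end{document}
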